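# Battlefields as Hostages in Coalitional Blotto Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players who face a common adversary in a coalitional Blotto game can almost always raise both of their payoffs by trading budget and battlefields, provided that the trade is binding. How much of this result survives if a player can walk away halfway through? We allow only one-way transfers, or *gifts*, made on an announced schedule that either player may abandon but not rewrite. We show that whenever a mutually beneficial trade exists, at most two gifts produce a mutually beneficial subgame-perfect outcome that is arbitrarily close to efficient. Against a strong adversary, the construction uses one player's battlefields as a hostage.

We then show that such a risk can be unavoidable. Consider games approaching one whose budgets $X_1,X_2$ are proportional to the valuations and are each at most a quarter of the adversary's unit budget. Over all finite, mutually beneficial, self-enforcing schedules, the least fraction of their payoff that some player must put at risk tends to exactly $1-2\max\{X_1,X_2\}/(1+X_1X_2)$. This can be arbitrarily close to one. With a small penalty $\varepsilon$ for walking away, a mutually beneficial move to such a game from a nearby one can be made at low risk, but it takes $\Theta(\varepsilon^{-1/2})$ gifts. We determine the leading constant.

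## 1 Introduction

Agents who share an opponent often have no authority that can enforce their agreements. A political party may promise funds to another party in return for a clear run in some districts, but once the districts are conceded, nothing compels it to pay. A method of alliance formation is of limited use to such agents unless each of them wants to carry it through.

The coalitional Blotto game of Kovenock and Roberson [1] was introduced to study alliances of this kind. Two players compete against a common adversary on disjoint sets of battlefields. In some games, one player can donate budget to the other and make both better off. No enforcement is needed, but the opportunity exists only in part of the parameter space. Shah and Marden [2] showed that mutual improvement becomes possible in almost every game if the players perform a *joint transfer* of budget and battlefields. Their model assumes that transfers are binding. This matters, since a joint transfer may send budget in one direction and battlefields in the other.

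Later work has characterized mutually beneficial battlefield transfers, which again exist only in a limited set of games, and has shown that budget, battlefield, and joint transfers all attain the same maximum collective payoff [3]. Budget transfers have also been studied under losses [4] and uncertainty [5]. To our knowledge, the almost-everywhere guarantee of [2] has no counterpart without binding agreements.

The literature on unenforced exchange gives reason for pessimism. Sandholm and Lesser [6] divide a trade into deliveries so that both sides always prefer finishing to leaving, and we adopt their condition. The familiar obstacle is the last delivery, for which nothing is received in return. The option to leave also limits the size of each step, as in Compte and Jehiel [7]. A classical remedy, discussed by Schelling [8] and Williamson [9], is a hostage that matters to its owner but is of little use to its holder. We therefore ask:

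> Can the players obtain the benefits of joint transfers without a binding agreement, and how much must they risk to do so?

Theorem 1 answers the first part. Two gifts suffice in every game that has a mutually beneficial joint transfer, provided that the players can abandon a schedule but not rewrite it. Against a strong adversary, the game supplies its own hostage: a player who holds nearly all of the battlefields attracts the entire attack, and so wants to give some back.

Theorems 2 and 3 show the limits of this improvement. They concern nearly proportional games in which the adversary's budget exceeds the players' combined budget. Theorem 2 shows that one gift is not enough there, and that no finite number of gifts removes the need for a hostage. When each budget is at most a quarter of the adversary's, it gives the exact limiting risk, which two gifts already attain. Theorem 3 shows that avoiding the hostage by means of a small penalty $\varepsilon$ costs order $\varepsilon^{-1/2}$ gifts.

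## 2 Model

We first recall the standard game, and then describe the coalitional game of [2] with a modified first stage.

### 2.1 Standard Colonel Blotto Game

As in [1, 2], we use the payoffs of the many-battlefield, or General Lotto, formulation [10]. A player with budget $x>0$ who faces a budget $a\ge0$ on battlefields of total valuation $\phi$ receives $\phi L(x,a)$, where

$$
L(x,a)=\begin{cases}\dfrac{x}{2a} & x\le a,\\[2mm] 1-\dfrac{a}{2x} & x>a.\end{cases}
$$

The adversary receives the remainder. The function $L$ depends only on $a/x$. It is convex, continuously differentiable, and strictly decreasing in $a$.

### 2.2 Coalitional Colonel Blotto Game

**Stage 0.** A game is a tuple $G=(\phi_1,\phi_2,X_1,X_2)\in\mathbb R^4_{>0}$ of valuations and budgets. The adversary's budget is $1$, and we normalize $\phi_1+\phi_2=1$. Transfers preserve $A\triangleq1/(X_1+X_2)$, which is the adversary's budget in units of the players' combined budget. We describe the players' holdings by the *state*

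$$z=(p,q)\triangleq(\phi_1,AX_1)\in(0,1)^2,$$

which lists Player 1's shares of the valuation and of the budget. A game or state is *proportional* if $p=q$.

**Stage 1.** A *gift* is a nonzero joint transfer in which everything moves in the same direction. Thus a gift by Player 1 weakly decreases both coordinates of the state, and a gift by Player 2 weakly increases both. A *schedule* is a finite sequence of states $z_0,\dots,z_T$ that starts at the initial state and proceeds by gifts. Before each gift, each player in turn may walk away, which ends the stage at the current state.

**Stage 2.** The adversary observes the resulting state and chooses $a\in[0,A]$ to minimize $pL(q,a)+(1-p)L(1-q,A-a)$.

**Stage 3.** The players receive $u_1(z)=pL(q,a)$ and $u_2(z)=(1-p)L(1-q,A-a)$. The adversary's choice is unique except at proportional states with $A<1$, and none of our results depends on how those ties are broken.

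A schedule is *mutually beneficial* if $u_i(z_T)>u_i(z_0)$ for both players. It is *self-enforcing* if

$$u_i(z_k)\le u_i(z_T)\qquad\text{for all } k<T \text{ and } i\in\{1,2\},\tag{1}$$

and *strictly self-enforcing* if all of these inequalities are strict.

Condition (1) says exactly that always continuing is a subgame-perfect equilibrium. In the strict case, backward induction shows that it is the only one. Since transfers are joint decisions, as in [2], a player cannot unilaterally change the scheduled amounts, and we make no claim about renegotiation. Our lower bounds use only the right to walk away. Indeed, (1) holds on the path of every pure Nash equilibrium of any finite protocol of gifts that lets each player stop at every state.

If Stage 1 is interrupted, a player may end up worse off than with no alliance. We measure this risk by the *exposure* of a schedule,

$$\max_{i,k}\left(1-\frac{u_i(z_k)}{u_i(z_0)}\right).$$

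Let $E(G)$ be the infimum of the exposure over all mutually beneficial, self-enforcing schedules of any length.

### 2.3 Numerical Example

In the game $G^1=(0.6,0.4,0.04,0.06)$, each player receives $0.024$. Suppose that Player 1 trades $0.1$ of valuation for $0.01$ of budget. The resulting game is $\overline G^1=(0.5,0.5,0.05,0.05)$, in which each player receives $0.025$.

Neither way of splitting this trade into its two halves is self-enforcing. If the battlefields move first, Player 2 can walk away with about $0.0272$. If the budget moves first, Player 1 can do the same.

## 3 Results

Let $U\triangleq L(1,A)$. The players' total payoff is at most $U$, with equality exactly at proportional states (see [1, 3] and Lemma 1 below). Hence no proportional game has a mutually beneficial joint transfer. In any other game, call $c=(c_1,c_2)$ a *target* if $c_1+c_2=U$ and $c_i>u_i(z_0)$ for both players.

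**Theorem 1.** *Let $G$ be any game that is not proportional.*

*(a) For every target $c$, there are mutually beneficial, self-enforcing schedules with at most two gifts whose final payoffs are arbitrarily close to $c$.*

*(b) The schedules can be made strictly self-enforcing with at most three gifts for every target, and with at most two gifts for some target.*

*(c) If $X_1+X_2\le1$, every target is attained exactly by a strictly self-enforcing schedule with at most two gifts.*

For the lower bounds, fix a proportional game $\overline G$ with $\overline X_1+\overline X_2<1$. Write $\bar z=(r,r)$ for its state and $\bar u_i=\overline X_i/2$ for its payoffs. A *hostage state* is a state from which $\bar z$ can be reached by a gift that harms neither player. Let $H$ be the set of hostage states, and define

$$\kappa\triangleq\sup_{z\in H}\ \min_i\frac{u_i(z)}{\bar u_i}.$$

**Theorem 2.** *Let $\overline G$ be proportional with $\overline X_1+\overline X_2<1$, and let $G\to\overline G$ through games that are not proportional.*

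*(a) We have $\liminf E(G)\ge1-\kappa>0$.*

*(b) If $\overline X_1,\overline X_2\le1/4$, then*

$$\lim E(G)=1-\kappa=1-\frac{2\max\{\overline X_1,\overline X_2\}}{1+\overline X_1\overline X_2},$$

*and strictly self-enforcing schedules with two gifts attain this limit.*

A finite sequence of mutually beneficial gifts has exposure zero. Part (a) therefore gives an open set of games in which no such sequence exists, so "two" cannot be replaced by "one" in Theorem 1. By part (b), for every $e<1$ there is an open set of games in which every mutually beneficial, self-enforcing schedule has exposure above $e$. Thus the almost-everywhere theorem of [2] survives the loss of binding agreements, but fails once exposure is capped at any constant below one.

Finally, suppose that walking away carries a penalty $\varepsilon U$, which relaxes (1) by that amount. The players can then avoid the hostage, but only slowly.

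**Theorem 3.** *Let $\overline G$ be proportional with $\overline X_1+\overline X_2<1$, and fix $\theta\in(\kappa,1)$. Keeping the combined budget fixed, let $z_0$ be sufficiently close to $\bar z$, with $u_i(z_0)<\bar u_i$ for both players. Let $T(\varepsilon)$ be the least number of gifts in a schedule from $z_0$ to $\bar z$ that satisfies*

$$\theta\bar u_i\le u_i(z_k)\le\bar u_i+\varepsilon U\qquad\text{for all } k \text{ and } i.\tag{2}$$

*Then, as $\varepsilon\to0$,*

$$T(\varepsilon)=(1+o(1))\,\pi\sqrt{\frac{r(1-r)}{8\varepsilon}}.$$

### 3.1 Proof of Theorem 1

For $p>q$, define

$$t\triangleq\sqrt{\frac{p(1-q)}{q(1-p)}}>1,\qquad R\triangleq\sqrt{pq(1-p)(1-q)}.$$

Table 1 restates the adversary's best response from [1] in our units. The payoffs for $p<q$ follow by exchanging the players.

**Table 1: The adversary's allocation and the players' payoffs when $p>q$.**

| Case | Condition | $a$ | $u_1$ | $u_2$ |
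|---|---|---|---|---|
| 1 | $A\le qt$ | $A$ | $pL(q,A)$ | $1-p$ |
| 2 | $qt\le A\le qt+1-q$ | $qt$ | $\frac12\sqrt{\frac{p(1-p)q}{1-q}}$ | $(1-p)\left(1-\frac{A-qt}{2(1-q)}\right)$ |
| 3 | $qt+1-q\le A$ | $\frac{Aqt}{qt+1-q}$ | $\frac{pq+R}{2A}$ | $\frac{(1-p)(1-q)+R}{2A}$ |

The formulas agree where the cases overlap, so the payoffs are continuous off the diagonal $p=q$. When $A\ge1$, the formulas of Case 3 also hold on the diagonal.

**Lemma 1.** *At every state, $u_1+u_2\le U$, with equality if and only if $p=q$. If $p<q$, then $u_1>pU$.*

*Proof.* The adversary's objective is convex in $a$. At $a=qA$ it equals $U$, and its derivative is

$$\partial_aL(1,A)\,\frac{p-q}{q(1-q)}.$$

Hence $a=qA$ is optimal exactly when $p=q$. If $p<q$, the derivative is positive, so the optimal $a$ is below $qA$ and $u_1>pL(q,qA)=pU$. ∎

Let $f(x)$ and $g(x)$ be the limits of $u_1$ at $(x,x)$ from the sides $p>q$ and $p<q$, respectively. In both limits, $u_1+u_2\to U$. By Table 1, $f(x)=g(x)=x/(2A)$ when $A\ge1$. When $A<1$,

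$$f(x)=\max\left\{\frac x2,\ x-\frac A2\right\}<\min\left\{x,\ \frac{x+1-A}{2}\right\}=g(x).$$

In either case, $f$ and $g$ are increasing bijections from $(0,1)$ onto $(0,U)$. When $A<1$, only Cases 1 and 2 occur, and their formulas show that

$$u_1(p,x)\text{ increases strictly to } f(p) \text{ as } x \text{ increases to } p.\tag{3}$$

Now let $z_0=(p,q)$, with $p>q$ without loss of generality, and fix a target $c$. In this proof, put $r=g^{-1}(c_1)$ and $s=f^{-1}(c_1)$. Then $r\le s$, with strict inequality when $A<1$. Each of our schedules ends at one of the states

$$z^-=(r-\eta,r),\qquad z^+=(s,s-\eta),$$

whose payoffs tend to $c$ as $\eta\downarrow0$. When $A\ge1$, we take $\eta=0$ and obtain $c$ exactly.

Call a state *safe* if $u_i<c_i$ for both players. The initial state is safe. If the states preceding $z^\pm$ are safe and do not depend on $\eta$, then the schedule is strictly self-enforcing for small $\eta$.

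**Construction 1: a single gift.** If $r\le q$, then $z_0,z^-$ is a schedule. If $s\ge p$, then $z_0,z^+$ is a schedule for small $\eta$. In the remaining constructions, we may therefore assume that

$$q<r\le s<p.$$

**Construction 2: a hostage.** Suppose that $A\ge1/2$ and $r\le A$, as is always true when $A\ge1$. Then $r/(2A)\le g(r)$. This is an equality when $A\ge1$. When $A<1$, it follows from

$$\frac r{2A}\le r\qquad\text{and}\qquad\frac r{2A}-\frac r2=\frac rA\cdot\frac{1-A}2\le\frac{1-A}2.$$

Choose $p'\in(p,1)$ so close to $1$ that $z_1=(p',r)$ lies in Case 1 and $1-p'<c_2$. Then

$$u_1(z_1)=\frac{p'r}{2A}<g(r)=c_1,\qquad u_2(z_1)=1-p'<c_2.$$

So $z_1$ is safe. The schedule $z_0,z_1,z^-$ consists of a gift by Player 2 followed by a gift by Player 1. Together with Construction 1, this proves (c).

If Construction 2 does not apply, then $A<1$, and either $s\le A<1/2$ or $s>A$. In both cases we use the schedule $z_0,(s,q),z^+$, in which Player 1 gives battlefields and Player 2 then gives budget. By (3), $u_1(s,q)<c_1$.

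**Construction 3: $s\le A<1/2$.** For $0<x<s$, put $\xi=\sqrt{x/(1-x)}$ and $\sigma=\sqrt{s/(1-s)}$. At the state $(s,x)$ we have $xt=\sigma\sqrt{x(1-x)}<s\le A$. This state is therefore in Case 2, and

$$u_2(s,x)=(1-s)\left(1-\frac{A(1+\xi^2)-\sigma\xi}{2}\right).$$

The derivative in $\xi$ is $(1-s)(\sigma-2A\xi)/2>0$. Hence $u_2(s,x)$ increases strictly to $c_2$ as $x\uparrow s$, and $(s,q)$ is safe.

**Construction 4: $s>A$.** For small $\eta$, the state $z^+$ lies in Case 1. Thus

$$u_2(z^+)=1-s=c_2\ge u_2(s,q),$$

and the schedule is self-enforcing. This completes (a).

Only Construction 4 can fail to be strict. To repair it, fix $x\in(r,s)$. By (3) and continuity, there is $s'\in(s,p)$ with $u_1(s',q)<c_1$ and $u_1(s',x)<c_1$. At both of these states, $u_2\le1-s'<c_2$. Therefore $z_0,(s',q),(s',x),z^-$ is a strictly self-enforcing schedule with three gifts.

It remains to find one target for which two gifts are strictly self-enforcing. If $p\le A$, Construction 4 never arises, so any target will do. If $p>A$, then $f(p)=p-A/2<g(p)$. Choose $x\in(q,p)$ with $g(x)>f(p)$, and use (3) to choose $c_1$ with $u_1(p,x)<c_1<f(p)$. Then $c_2=U-c_1>1-p$. Hence both $z_0$ and $(p,x)$ are safe, and $r=g^{-1}(c_1)<x$. The schedule $z_0,(p,x),z^-$ completes (b). ∎

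### 3.2 Proof of Theorem 2

The proof examines the last gift of a schedule. We show that this gift cannot start near $\bar z$, and then bound the payoffs at the states from which it can start. Throughout, $A$ is close to $\overline A=1/(\overline X_1+\overline X_2)>1$, so $U=1/(2A)$. We begin with two observations.

**Local form of the payoffs.** The formulas of Case 3 are symmetric in the players and hold in a neighborhood of the diagonal. Put

$$w=\frac{p+q}2,\qquad y=\frac{p-q}2,\qquad D=\left(\sqrt{p(1-q)}-\sqrt{q(1-p)}\right)^2.$$

Since $D=p+q-2pq-2R$, those formulas become

$$\frac{u_1}U=w-\frac D2,\qquad\frac{u_2}U=1-w-\frac D2.\tag{4}$$

At $\bar z$, their gradients in $(p,q)$ are $(\frac12,\frac12)$ and $(-\frac12,-\frac12)$. Hence there is a convex open neighborhood $N_0$ of $\bar z$, the same for all $A$ near $\overline A$, such that *every gift between two states of $N_0$ strictly harms its giver.* We measure distance from $\bar z$ by $\max\{|w-r|,|y|\}$.

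**Compactness.** For $A>1$, the payoffs are jointly continuous in $(z,A)$. For any $\ell>0$, the states with $u_1,u_2\ge\ell$ lie in a compact subset of $(0,1)^2$, uniformly for $A$ near $\overline A$. To see this, note that $u_1\le p$ and $u_2\le1-p$ give $\ell\le p\le1-\ell$. If $q\to0$ under this restriction, then $qt\to0$, so Case 3 applies and $u_1\to0$. The limit $q\to1$ is symmetric.

By Lemma 1 and (4), $\bar z$ is the only state with payoffs $\bar u$ when $A=\overline A$. It follows that

$$A_n\to\overline A\ \text{ and }\ u(z_n)\to\bar u\quad\Longrightarrow\quad z_n\to\bar z.\tag{5}$$

**Lemma 2.** *We have $0<\kappa<1$. If $M\triangleq\max\{\overline X_1,\overline X_2\}\le1/4$, then $\kappa=2M/(1+\overline X_1\overline X_2)$.*

*Proof.* Here $A=\overline A$. As in Construction 2, $(p',r)\in H$ for $p'$ near $1$, so $\kappa>0$. Every state of $H$ has $u_i\le\bar u_i$ for both players. If $\kappa=1$, then (5) would give states of $H$ converging to $\bar z$. This is impossible because $H\cap N_0=\emptyset$.

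Now assume that $M\le1/4$, and let $z=(p,q)\in H$. By symmetry, suppose that Player 1 is the giver. Then

$$u_1(z)/U\le r\le\min\{p,q\}.$$

This rules out three possibilities.

- If $p=q$, then $u_1/U=p$, which forces $z=\bar z$.
- If $p<q$, then $u_1/U>p$ by Lemma 1.
- If $p>q$ and $z$ lies in Case 3, then $R>q(1-p)$, so $u_1/U=pq+R>q$.

Hence $p>q$, and $z$ lies in Case 1 or Case 2.

Let $X_1=q/A$ and $X_2=(1-q)/A$ be the budgets at $z$, so that $X_2\le\overline X_2\le1/4$. Put $b=qt/A$. Then $1-p=X_1X_2/(b^2+X_1X_2)$. We claim that

$$u_2(z)\le\frac{X_1X_2}{1+X_1X_2}.\tag{6}$$

In Case 1, this follows from $u_2=1-p$ and $b\ge1$. In Case 2, we have $b\le1$ and

$$u_2=\frac{X_1(b-1+2X_2)}{2(b^2+X_1X_2)}.$$

The derivative of this expression in $b$ has the sign of $X_1X_2+b(2-4X_2-b)$, which is positive on $(0,1]$. Setting $b=1$ gives (6).

Next, we claim that

$$\frac{X_1X_2}{1+X_1X_2}\le\frac{M\overline X_2}{1+\overline X_1\overline X_2}.\tag{7}$$

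If $X_1X_2\le\overline X_1\overline X_2$, this follows from the monotonicity of $x/(1+x)$ and from $\overline X_1\le M$. Otherwise, since the two pairs of budgets have the same sum, $X_1$ lies strictly between $\overline X_1$ and $\overline X_2$. Then $X_1X_2\le M\overline X_2$, and the denominator on the left is the larger one. Since $\bar u_2=\overline X_2/2$, inequalities (6) and (7) give $\kappa\le2M/(1+\overline X_1\overline X_2)$.

For the reverse inequality, label the players so that $\overline X_1=M$, and let

$$\hat z=(\hat p,r),\qquad\hat p=\frac1{1+\overline X_1\overline X_2}.$$

We have $\hat p>r$, because $\hat p/(1-\hat p)=1/(\overline X_1\overline X_2)>\overline X_1/\overline X_2=r/(1-r)$. At $\hat z$ we have $b=1$, so Case 1 gives

$$\frac{u_1(\hat z)}{\bar u_1}=\hat p,\qquad\frac{u_2(\hat z)}{\bar u_2}=2M\hat p.\tag{8}$$

Since $2M\hat p<\hat p<1$, the state $\hat z$ lies in $H$ and attains the bound. ∎

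**Lemma 3.** *Fix $\theta>\kappa$ and an open neighborhood $N$ of $\bar z$. There is $\gamma>0$ with the following property. If $|A-\overline A|<\gamma$, and if $z\notin N$ satisfies $\theta\bar u_i\le u_i(z)\le\bar u_i+\gamma$ for both players, then no gift from $z$ ends at distance less than $\gamma$ from $\bar z$.*

*Proof.* Otherwise, take counterexamples with $\gamma\to0$. By compactness, a subsequence has the same giver and has starting states that converge to a state $z\notin N$. Then $z\ne\bar z$, the move from $z$ to $\bar z$ is a gift, and $\theta\bar u_i\le u_i(z)\le\bar u_i$ for both players. Thus $z\in H$ and $\kappa\ge\theta$, a contradiction. ∎

**Lower bound.** Fix $\theta\in(\kappa,1)$, and consider mutually beneficial, self-enforcing schedules in games $G\to\overline G$. Their final payoffs exceed the initial payoffs and sum to at most $U$. Hence $u(z_T)\to\bar u$, and $z_T\to\bar z$ by (5).

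By (1), the last gift does not harm its giver, so eventually $z_{T-1}\notin N_0$. Let $\gamma$ be given by Lemma 3 for $N=N_0$. Eventually $z_T$ is at distance less than $\gamma$ from $\bar z$, and $u_i(z_{T-1})\le u_i(z_T)\le\bar u_i+\gamma$ for both players. Lemma 3 then forces $u_i(z_{T-1})<\theta\bar u_i$ for some player. Since $u(z_0)\to\bar u$, the exposure is at least $1-\theta-o(1)$. Letting $\theta\downarrow\kappa$ proves (a).

**Upper bound.** Assume that $\overline X_1=M\le1/4$. For $G$ near $\overline G$, with state $(p,q)$ and $w=(p+q)/2$, consider

$$z_0=(p,q),\qquad z_1=(\hat p,\max\{q,w\}),\qquad z_2=(w,w).$$

Since $\hat p>r$, this is a gift by Player 2 followed by a gift by Player 1. By (4), each player gains $UD(z_0)/2>0$ overall. As $G\to\overline G$, we have $u(z_1)\to u(\hat z)$ and $u(z_2)\to\bar u$. By (8), the schedule is eventually strictly self-enforcing, and its exposure tends to $1-\kappa$. ∎

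### 3.3 Proof of Theorem 3

Write $[w,y]$ for a state in the coordinates of (4). Since $\Delta p\,\Delta q=(\Delta w)^2-(\Delta y)^2$, a nonzero move is a gift exactly when

$$|\Delta y|\le|\Delta w|.\tag{9}$$

Let $N_\delta$ be the set of states at distance less than $\delta$ from $\bar z$. Choose $\delta_0<\min\{r,1-r\}/2$ so that (4) and the lower bounds in (2) hold on $N_{\delta_0}$. The closeness assumption in the theorem is that $z_0\in N_{\delta_0}$. On this set, (2) is equivalent to

$$|w-r|\le D/2+\varepsilon.\tag{10}$$

Moreover,

$$D=\frac{4y^2}{\left(\sqrt{p(1-q)}+\sqrt{q(1-p)}\right)^2}=(K_0+o(1))\,y^2\quad\text{as } z\to\bar z,\qquad K_0\triangleq\frac1{r(1-r)}.$$

The players must therefore zigzag through a corridor that narrows quadratically. For $K>0$, define $h(y)=Ky^2/2+\varepsilon$. For every fixed $\gamma>0$,

$$\int_0^\gamma\frac{dy}{2h(y)}\sim\int_0^\infty\frac{dy}{2h(y)}=\frac{\pi}{\sqrt{8K\varepsilon}}\qquad\text{as }\varepsilon\to0.\tag{11}$$

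**Lower bound.** Fix $K>K_0$. Choose $\delta<\delta_0$ so that $K\delta<1$, $z_0\notin N_\delta$, and $D\le Ky^2$ on $N_\delta$. Let $\gamma$ be given by Lemma 3 for $N=N_\delta$, and let $\varepsilon\le\gamma/2$.

Take any schedule to $\bar z$ that satisfies (2), and let $z_j$ be the state that follows its last state outside $N_\delta$. By Lemma 3, $z_j$ is at distance at least $\gamma$ from $\bar z$. By (10), $|w_j-r|\le|y_j|/2+\gamma/2$. Together these give $|y_j|\ge\gamma$.

For $j\le k<T$, let $I_k$ be the interval between $y_k$ and $y_{k+1}$, and let $m_k$ be the minimum of $h$ on $I_k$. The function $h$ is $K\delta$-Lipschitz on $[-\delta,\delta]$, so (9) and (10) give

$$|I_k|\le h(y_k)+h(y_{k+1})\le2m_k+K\delta|I_k|.$$

Consequently,

$$\int_{I_k}\frac{dy}{2h(y)}\le\frac{|I_k|}{2m_k}\le\frac1{1-K\delta}.$$

Since $y_T=0$, these intervals cover $[0,\gamma]$ or $[-\gamma,0]$. By (11),

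$$T(\varepsilon)\ge(1-K\delta-o(1))\frac{\pi}{\sqrt{8K\varepsilon}}.$$

Letting $\delta\downarrow0$ and $K\downarrow K_0$ gives the lower bound.

**Upper bound.** By Lemma 1, $y_0\neq0$. We treat $y_0>0$, as the other sign is symmetric. Fix $K\in(0,K_0)$, and choose $\delta<y_0$ so that $K\delta<1$ and $D\ge Ky^2$ on the closure of $N_\delta$.

At most one gift takes $z_0$ to $[r,y_0]$. The segment from $[r,y_0]$ to $[r,\delta]$ is a compact subset of the open set $\{z\in N_{\delta_0}:|w-r|<D/2\}$. A sufficiently fine staircase of gifts, alternately of battlefields and of budget, follows this segment inside that set. Its length does not depend on $\varepsilon$.

For $\varepsilon\le\delta/2$, all states $[r\pm h(y),y]$ with $0\le y\le\delta$ lie in the closure of $N_\delta$ and satisfy (10). One more gift reaches $[r+h(\delta),\delta]$. From a state $[r\pm h(y),y]$, we continue as follows.

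- If $y\ge h(y)+\varepsilon$, the intermediate value theorem gives $y'\in[0,y)$ with $y-y'=h(y)+h(y')$. Move to $[r\mp h(y'),y']$.
- Otherwise, move to $[r\mp\varepsilon,0]$ and then to $\bar z=[r,0]$.

All of these moves are gifts by (9). For a move of the first kind, the Cauchy–Schwarz inequality and the convexity of $h$ give

$$\int_{y'}^{y}\frac{dx}{2h(x)}\ge\frac{(y-y')^2}{\int_{y'}^y2h(x)\,dx}\ge\frac{y-y'}{h(y)+h(y')}=1.$$

By (11), there are at most $\pi/\sqrt{8K\varepsilon}$ such moves. Hence $T(\varepsilon)\le\pi/\sqrt{8K\varepsilon}+O(1)$. Letting $K\uparrow K_0$ completes the proof. ∎

### 3.4 Numerical Example Revisited

In $G^1$, the trade failed whichever half came first. Suppose instead that Player 2 hands over the promised budget together with almost all of their battlefields, and that Player 1 then returns enough battlefields to reach $\overline G^1$.

| | $(\phi_1,\phi_2)$ | $(X_1,X_2)$ | $u_1$ | $u_2$ |
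|---|---|---|---|---|
| Initially | $(0.6,\ 0.4)$ | $(0.04,\ 0.06)$ | $0.024$ | $0.024$ |
| After Player 2's gift | $(400/401,\ 1/401)$ | $(0.05,\ 0.05)$ | $10/401\approx0.02494$ | $1/401\approx0.00249$ |
| After Player 1's gift | $(0.5,\ 0.5)$ | $(0.05,\ 0.05)$ | $0.025$ | $0.025$ |

At the intermediate state, Player 1 faces the adversary's whole budget and strictly prefers to finish. Player 2 has put nearly $90\%$ of their payoff at risk for a gain of about $4\%$. No longer schedule is safer. By Lemma 2, $\kappa=40/401$, so every self-enforcing schedule that ends at $\overline G^1$ leaves some player with at most $1/401$ just before the last gift.

## 4 Conclusion

We studied joint transfers in the two-player coalitional Blotto game when either player may abandon an announced schedule. Two gifts yield a mutually beneficial and nearly efficient alliance in every game where a binding transfer could. Near proportional games against a stronger adversary, however, every finite, mutually beneficial, self-enforcing schedule requires a hostage. We found its exact limiting cost when each budget is at most a quarter of the adversary's, and the asymptotic number of gifts needed to avoid it with a small penalty.

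Several questions remain. One is to determine $E(G)$ far from the proportional games. Another is to allow renegotiation after the hostage has been handed over. With three or more players, a gift also changes the payoffs of bystanders, and it would be interesting to know when battlefields can still serve as hostages.
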